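\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\maj}{maj}
\newcommand{\Prob}{\mathbb{P}}

\title{Consensus with Bounded Space by Infrequent Polling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the consensus problem for population protocols, $n$ nodes with $s$ memory states each must learn the majority of their input bits through random pairwise contacts. Br\^anzei and Peres showed that when the majority has a constant relative advantage and $s=O((\log n)^{\theta})$ with $\theta\in(0,1/2)$, this can be done with high probability in time $O(\log n)$ using $O(n\log(n)/s)$ communications.

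We give a short proof of their theorem by means of a simpler protocol: once in every $\lfloor s/8\rfloor$ clock rings, a node asks a random node for its belief, and it believes the majority of its last three answers. The analysis is a monotone coupling with a system of independent nodes. For a constant advantage, it gives the same bounds in the wider range $8\le s=O(\log n/\log\log n)$.
\end{abstract}

\section{Introduction}

Population protocols~\cite{AADFP} describe computation by many small anonymous devices that meet in random pairs. We work in the version of Fanti, Holden, Peres, and Ranade~\cite{FHPR}, in which meetings are optional and have a cost. There are $n$ nodes, each with at most $s$ memory states and an independent Poisson clock of rate one. When its clock rings, a node decides from its state whether to communicate. If it does, it is connected to a uniformly random other node, and each of the two may change state after seeing the state of the other. This counts as one communication. Otherwise the node may change its own state at no cost.

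In the consensus problem, node $v$ starts with an input bit $b_v$, which we write as $\pm1$. The \emph{initial advantage} of the majority is $\rho=\frac1n\left|\sum_v b_v\right|$. The state of a node determines its \emph{belief}, and \emph{consensus} is reached at the first time from which every belief equals the majority input forever. The costs of a protocol are this time and the number of communications made up to it. As in~\cite{BP}, the nodes are not required to detect that consensus has been reached. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

For constant $\rho>0$, the three state protocol of~\cite{AAE} communicates at every ring and w.h.p.\ reaches consensus within $O(n\log n)$ communications, hence in time $O(\log n)$. It was shown in~\cite{FHPR} that $\Omega(n\log(n)/s)$ communications are necessary when $s<\log_2\log_2 n-O(1)$, and that $O(n)$ communications suffice with $O((\log\log n)^3)$ states. Br\^anzei and Peres~\cite{BP} matched the lower bound. We give a new proof of their theorem, for a larger range of $s$.

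\begin{theorem}[Main Theorem]\label{thm:main}
Let the initial advantage be at least a positive constant, and let $3\le s=O(\log n/\log\log n)$. There is a protocol with at most $s$ states per node that w.h.p.\ reaches consensus in time $O(\log n)$ using $O(n\log(n)/s)$ communications.
\end{theorem}

\begin{remark}
The theorem of~\cite{BP} is the case $s=O((\log n)^{\theta})$ with $\theta\in(0,1/2)$.\footnote{The hypothesis is printed there as $s=O(\log n^{\theta})$. We read the exponent as applying to $\log n$, since that analysis has a phase of length $\Theta(s^2)$ which must fit in time $O(\log n)$.} For $3\le s\le7$ the claimed bounds are those of the three state protocol, so the content of the theorem lies in the case $s\ge8$.
\end{remark}

\paragraph{Algorithm} The protocol has one integer parameter $k\ge1$ and uses $8k$ states.
\begin{itemize}
\item Each node holds a \emph{counter} in $\{1,\ldots,k\}$ and a \emph{register} $(x_1,x_2,x_3)\in\{-1,1\}^3$. Its belief is the majority $\maj(x_1,x_2,x_3)$.
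\item Node $v$ starts with counter $1$ and register $(b_v,b_v,b_v)$.
\item When the clock of a node rings and its counter is below $k$, it adds one to the counter.
\item When the clock rings and the counter equals $k$, the node \emph{polls}. It contacts a random other node, reads that node's belief $y$, replaces its own register by $(x_2,x_3,y)$, and resets its counter to $1$. The contacted node does not change.
\end{itemize}
The transitions are deterministic and do not depend on $n$ or $\rho$. We will deduce Theorem~\ref{thm:main} by taking $k=\lfloor s/8\rfloor$ in the following bound.

\begin{theorem}\label{thm:bound}
Let $n$ exceed a sufficiently large absolute constant, let $1\le k\le n$, and suppose $\rho\ge700\sqrt{\ln(n)/n}$. With probability at least $1-n^{-1/3}$, the algorithm reaches consensus by time
\[
T^*=6\ln n+12k\log_2\bigl(11\rho^{-2}\ln n\bigr),
\]
using at most $2nT^*/k$ communications.
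\end{theorem}

\subsection{Overview}

A node communicates at exactly one in $k$ of its rings, so the task is to bound the time. Polling with probability $1/k$ at each ring would just slow the process by a factor of $k$ and save nothing. A counter behaves differently: a node completes three polls within time $O(k+\log(1/z))$, except with probability $z$. Here $k$ is added to the logarithm instead of multiplying it.

Now suppose that a small fraction $z$ of the beliefs are wrong. The majority of three new answers is wrong with probability of order $z^2$, and after time $O(k+\log(1/z))$ all but a fraction $z^2$ of the nodes have three new answers. So an epoch of this length roughly squares the error. For constant $\rho$, we need $O(\log\log n)$ epochs to bring the error below $1/n$. The terms $\log(1/z)$ form a geometric series, so the total time is $O(k\log\log n+\log n)$.

The proof makes this precise in three steps.
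\begin{description}
\item[I.] We fix the epochs, and a target error level for each, in advance (Section~\ref{sec:det}).
\item[II.] We answer all polls by independent coins that err at the target level. The nodes are then independent, and a Chernoff bound keeps their error below the target (Section~\ref{sec:ind}).
\item[III.] While the error is below the target, a real poll is at least as reliable as a coin. Hence the real nodes do at least as well as the independent ones (Section~\ref{sec:rand}).
\end{description}

\subsection{Related literature}

The closest work is~\cite{BP}, which contains the only earlier proof of the theorem that we know. Its protocol selects $n/s$ leaders, who exchange bits with informed followers, while uninformed followers copy informed ones. The analysis controls $\Theta(s)$ differential equations through three phases with four potential functions, and then passes to the random process by repeated use of the differential equation method and a final drift argument. We use none of these steps, and we make no claim about that particular protocol.

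The ingredients of our protocol are known. Counting rings in order to communicate rarely appears in both~\cite{FHPR} and~\cite{BP}, and Lemma~\ref{lem:slow} below plays the role of the geometric weights on counter values in the last phase of~\cite{BP}. Reducing error by repeated majorities of three goes back to von Neumann~\cite{vN}, and is used over $O(\log\log n)$ rounds by the expert nodes of~\cite{FHPR}. Consensus by majorities of small samples was analyzed in synchronous rounds in~\cite{DGMSS,BCNPST}, and asynchronously in~\cite{CG,CHKM}. In those asynchronous dynamics every activation involves communication, so they do not give the saving of a factor $s$.

Comparing an interacting system with independent particles in a deterministic environment is a standard idea in mean field theory~\cite{Sznitman}. We use a one-sided version, built from the usual coupling of monotone particle systems~\cite{Liggett}.

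\section{Deterministic system}\label{sec:det}

Until the proof of Theorem~\ref{thm:bound} is complete, we assume its hypotheses. By symmetry we take the majority input to be $+1$, and we call the value $-1$ \emph{wrong}.

Since $\maj(x_1,x_2,x_3)=(x_1+x_2+x_3-x_1x_2x_3)/2$, the majority of three independent signs of mean $a$ has mean
\[
g(a)=\frac{3a-a^3}{2}.
\]
Majority is monotone, so its mean is at least $g(a)$ if the three independent signs have means at least $a$. Our target for the mean belief is a sequence $a_r$ that grows slightly more slowly than the iterates of $g$.

\medskip\noindent\textbf{Notation}: For integers $r\ge0$, let
\[
z_r=n^{-\frac23\cdot2^{r-R}},\qquad a_r=\sqrt{1-z_r},\qquad p_r=\frac{1-a_r}{2},
\]
where $R$ is the least nonnegative integer that makes $a_0\le\rho/2$. Then $a_r$ is increasing in $r$, and
\begin{equation}\label{eq:levels}
z_{r+1}=z_r^2,\qquad z_R=n^{-2/3},\qquad p_r\le z_r/2.
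\end{equation}
\emph{Epoch $r$} is the time interval $[t_r,t_{r+1})$, where
\[
t_0=0,\qquad t_{r+1}=t_r+12k+4\ln(1/z_r).
\]
Write $p(t)=p_r$ for $t$ in epoch $r$, and let $T=t_{R+1}$. The epochs are used only in the analysis.

\begin{lemma}\label{lem:time}
We have $a_0^2\ge\rho^2/8$ and $T\le T^*$.
\end{lemma}
\begin{proof}
Since $\sqrt{1-n^{-2/3}}>1/2$, we have $R\ge1$, and the minimality of $R$ gives $a_1^2>\rho^2/4$. The first claim follows from $a_1^2=a_0^2(1+z_0)\le2a_0^2$. Also $a_1^2=1-z_1\le\ln(1/z_1)=\frac43\cdot2^{-R}\ln n$, so $2^{R+1}\le11\rho^{-2}\ln n$. Therefore
\[
T=12k(R+1)+\frac83\ln n\sum_{r=0}^R2^{r-R}\le T^*.\qedhere
\]
\end{proof}

The next lemma leaves room for two losses: one from slow clocks and one from random fluctuations.

\begin{lemma}\label{lem:gain}
For every $r\ge1$, we have $(1-z_r/40)\,g(a_{r-1})\ge(1+z_r/40)\,a_r$.
\end{lemma}
\begin{proof}
Let $z=z_{r-1}$ and $x=z^2/40=z_r/40$. Then $g(a_{r-1})=a_{r-1}(1+z/2)$ and $a_r^2=a_{r-1}^2(1+z)$. Using $z\le1$ and $x\le1/40$, we get
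\[
\left(\frac{g(a_{r-1})}{a_r}\right)^2=1+\frac{z^2}{4(1+z)}\ge1+5x\ge1+\frac{4x}{(1-x)^2}=\left(\frac{1+x}{1-x}\right)^2.\qedhere
\]
\end{proof}

\section{Independent system}\label{sec:ind}

Attach to every clock ring an independent \emph{mark} $U$, uniform on $(0,1]$. The \emph{independent system} has the same inputs and rules as the algorithm, with one change. A poll at time $t$ contacts nobody, and its answer is $-1$ if $U\le p(t)$ and $+1$ otherwise. Thus an answer received in epoch $r$ has mean $a_r$. Each node is driven only by its own clock and marks, so the nodes are independent. Let $W(t)$ be the number of wrong beliefs in this system at time $t$.

\begin{lemma}\label{lem:slow}
For every $r\ge0$, a given node polls fewer than three times in epoch $r$ with probability at most $z_{r+1}/40$.
\end{lemma}
\begin{proof}
The number $N$ of its rings in the epoch is Poisson with mean $L=12k+4\ln(1/z_r)$, and any $3k$ consecutive rings contain three polls. By Markov's inequality,
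\[
\Prob(N<3k)\le8^k\Ex\bigl[2^{-N}\bigr]=8^ke^{-L/2}=(8e^{-6})^kz_r^2\le z_{r+1}/40.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:mean}
For every $r\ge0$ and every $t$ in epoch $r$,
\[
\Ex W(t)\le n\Bigl(p_r-\frac{a_rz_r}{80}\Bigr).
\]
\end{proposition}
\begin{proof}
Choose a node $V$ uniformly, independently of everything else, and let $B$ be its belief at time $t$. Since $\Ex W(t)=n(1-\Ex B)/2$, we must show that $\Ex B\ge(1+z_r/40)a_r$.

The input $b_V$ has mean $\rho$. It is independent of the ring times and marks of $V$, because these have the same law at every node. Let $\mathcal C$ be the set of ring times of $V$. We condition on $\mathcal C$, but not on $V$ itself. If $V$ has polled at most once by time $t$, then $B=b_V$, which has mean $\rho\ge2a_0\ge g(a_0)$. Otherwise at most one entry of the register is a copy of the input, so the three entries are conditionally independent, with means at least $a_0$. In both cases
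\begin{equation}\label{eq:always}
\Ex[B\mid\mathcal C]\ge g(a_0)=(1+z_0/2)\,a_0>0.
\end{equation}
This proves the claim for $r=0$.

Let $r\ge1$. If $V$ polled at least three times in epoch $r-1$, which is an event determined by $\mathcal C$, then its register at time $t$ consists of answers received in epochs $r-1$ and $r$. These are conditionally independent with means at least $a_{r-1}$, so $\Ex[B\mid\mathcal C]\ge g(a_{r-1})$. On the complementary event, the conditional mean is still positive by~\eqref{eq:always}. Lemmas~\ref{lem:slow} and~\ref{lem:gain} now give
\[
\Ex B\ge(1-z_r/40)\,g(a_{r-1})\ge(1+z_r/40)\,a_r.\qedhere
\]
\end{proof}

We use the following form of the Chernoff bound (see~\cite[Theorems 2.1 and 2.8]{JLR}). If $X$ is a sum of independent $\{0,1\}$-valued random variables and $h>\Ex X$, then
\begin{equation}\label{eq:chernoff}
\Prob(X\ge h)\le\exp\left(-\frac{(h-\Ex X)^2}{2h}\right).
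\end{equation}
Call a ring at time $t$ \emph{bad} if $W(t^-)>(n-1)p(t)$, where $W(t^-)$ is the value just before the ring. Let $G$ be the event that no ring in $[0,T]$ is bad.

\begin{proposition}\label{prop:good}
We have $\Prob(G^c)\le T/n^2$.
\end{proposition}
\begin{proof}
Fix $t$ in an epoch $r\le R$, and let $h=(n-1)p_r$. By~\eqref{eq:levels} we have $2h\le nz_r$. Lemma~\ref{lem:time} and the hypothesis on $\rho$ give $na_r\ge200$, so by Proposition~\ref{prop:mean},
\[
h-\Ex W(t)\ge\frac{na_rz_r}{80}-\frac{z_r}{2}\ge\frac{na_rz_r}{100}.
\]
The numbers $a_r^2\ge\rho^2/8$ and $z_r\ge n^{-2/3}$ sum to $1$, so one of them is at least $1/2$. For large $n$ this gives
\[
na_r^2z_r\ge\min\bigl\{n\rho^2/16,\;n^{1/3}/2\bigr\}\ge3\cdot10^4\ln n.
\]
The nodes are independent, so~\eqref{eq:chernoff} yields
\[
\Prob\bigl(W(t)>(n-1)p(t)\bigr)\le\exp\bigl(-na_r^2z_r/10^4\bigr)\le n^{-3}.
\]
The same bound holds for $W(t^-)$, which equals $W(t)$ almost surely for fixed $t$. Rings arrive at rate $n$ independently of the past, and $W(t^-)$ is determined by the past. Hence the expected number of bad rings in $[0,T]$ is
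\[
n\int_0^T\Prob\bigl(W(t^-)>(n-1)p(t)\bigr)\,dt\le T/n^2.
\]
The claim follows from Markov's inequality.
\end{proof}

\section{Random system}\label{sec:rand}

We now run the actual algorithm with the same clocks and marks. When a node polls at a ring with mark $U$, list the other $n-1$ nodes with those of wrong belief first, breaking ties by index, and let it contact the node in position $\lceil(n-1)U\rceil$. Given the past, this node is uniform among the other nodes, so the process has the correct law. If $w$ of the other nodes have the wrong belief, then the answer is wrong exactly when $U\le w/(n-1)$.

Let $\widetilde W(t)$ be the number of wrong beliefs in the actual system at time $t$.

\begin{proposition}\label{prop:couple}
On the event $G$, we have $\widetilde W(t)\le W(t)$ for all $t\le T$.
\end{proposition}
\begin{proof}
The counters depend only on the clocks, so polls occur at the same rings in both systems. We show by induction over the polls in $[0,T]$ that every register entry that is wrong in the actual system is also wrong in the independent system. This implies the proposition, because majority is monotone.

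Initially the registers agree. Suppose the claim holds just before a poll at time $t$ with mark $U$. If the actual answer is wrong, then
\[
U\le\frac{\widetilde W(t^-)}{n-1}\le\frac{W(t^-)}{n-1}\le p(t),
\]
by the induction hypothesis and the definition of $G$. So the answer is wrong in the independent system too. The older entries shift in the same way in both systems, and the claim is preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
The time $T$ lies in epoch $R+1$, so Proposition~\ref{prop:mean} and~\eqref{eq:levels} give
\[
\Prob\bigl(W(T)\ge1\bigr)\le np_{R+1}\le\frac{nz_R^2}{2}=\frac{n^{-1/3}}{2}.
\]
If $G$ occurs and $W(T)=0$, then by Proposition~\ref{prop:couple} every actual belief is $+1$ at time $T$. This persists forever: while all beliefs are $+1$, a poll discards one entry of a register and inserts $+1$, which cannot decrease the sum of the register. So consensus is reached by time $T\le T^*$.

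The number $J$ of rings in $[0,T]$ is Poisson with mean $nT$, and Chebyshev's inequality gives $\Prob(J>2nT)\le1/(nT)\le1/n$. At most $J/k$ of these rings are communications. By Proposition~\ref{prop:good}, both assertions of the theorem therefore hold except with probability at most
\[
\frac{n^{-1/3}}{2}+\frac{T}{n^2}+\frac1n.
\]
This is at most $n^{-1/3}$ for large $n$, since $T\le T^*=O(n\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $3\le s\le7$, use the three state protocol. For $s\ge8$, use the algorithm with $k=\lfloor s/8\rfloor\ge s/16$, which has at most $s$ states. Since $\rho$ is bounded below, Theorem~\ref{thm:bound} applies for large $n$, and
\[
T^*=O(\log n+s\log\log n)=O(\log n).
\]
The number of communications is w.h.p.\ at most $2nT^*/k=O(n\log(n)/s)$.
\end{proof}

\section{Concluding Remarks}

Br\^anzei and Peres also extend their theorem to a vanishing advantage $\rho>n^{-\sigma}$, where $\sigma\in(0,1/2)$ is fixed. The same bounds follow from Theorem~\ref{thm:bound}, under a weaker condition on $\rho$.

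\begin{corollary}
Let $8\le s=O(\log n/\log\log n)$ and $\rho\ge700\sqrt{\ln(n)/n}$. The algorithm with $k=\lfloor s/8\rfloor$ w.h.p.\ reaches consensus in time $O(\log n+s\log(1/\rho))$, using $O(n\log(n)/s+n\log(1/\rho))$ communications.
\end{corollary}
\begin{proof}
In this range $T^*=O(\log n+s\log(1/\rho))$ and $k\ge s/16$. Apply Theorem~\ref{thm:bound}.
\end{proof}

\end{document}
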